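\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hw}{\widehat{w}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\Large\bf Output variability of the multi-level single server queue\\ and a characterization of the gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
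\maketitle

\begin{abstract}
In the multi-level queue of Atar and Miyazawa, two renewal processes generate the arrivals and the services, and their speeds are step functions of the queue length. We ask how regular the departures can be made by choosing the levels and the speeds, including the arrival speed of the empty system. We measure regularity by the limiting variance-to-mean ratio $\D$ of the number of departures. The queue is assumed to be stable, and the renewal intervals to have unit means and finite positive variances $\sigma_A^2$ and $\sigma_S^2$.

Let $\D_*=\sigma_A^2\sigma_S^2/(\sigma_A^2+\sigma_S^2)$. We prove that $\D\ge\D_*$ holds for all levels and speeds if and only if both distributions are gamma, and in that case we find all the speeds which attain $\D_*$. For every other pair of distributions, some 2-level queue has $\D<\D_*$. The two variances alone give no positive lower bound.

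We also obtain the asymptotics of $\D$ in closed form in heavy traffic, for a fixed number of levels placed on the diffusion scale. If the variance of the approximating diffusion is discontinuous, then $\D$ diverges like the square of the queue length scale. Otherwise it converges, and its limit is at least $\D_*$ whatever the two distributions are.
\end{abstract}

\noindent{\bf Keywords:} multi-level queue, departure process, index of dispersion, gamma distribution, Cram\'er--Rao inequality, heavy traffic.

\section{Introduction}
\label{sec:introduction}

The multi-level queue was introduced by Atar and Miyazawa \cite{AM}. It is a single server queue driven by two renewal processes, each running at a speed determined by the level of the current queue length. They proved a heavy traffic limit for its queue length process. Kobayashi, Miyazawa and Sakuma \cite{KMS1} computed the corresponding limit of the stationary distribution, and later considered more general speeds \cite{KMS2}.

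We study the departure process of this queue. Let $\D$ be the limit of the variance-to-mean ratio of the number of departures in a long time interval, and let $\sigma_A^2$ and $\sigma_S^2$ be the squared coefficients of variation of the two renewal processes. If the queue is stable and the arrival speed is constant, then $\D=\sigma_A^2$, however the server is controlled. In the multi-level queue both renewal processes are time changed. They act as two noisy clocks which the queue keeps in step, and the output can be more regular than either of them. The best linear combination of the two clocks gives
\[
 \D_*=\frac{\sigma_A^2\sigma_S^2}{\sigma_A^2+\sigma_S^2}.
\]
However, the levels allow nonlinear combinations as well. Our question is whether they can do better than $\D_*$.

Output variability is well understood for finite birth and death queues. Nazarathy and Weiss \cite{NW} derived a formula for $\D$, and found that it is close to $2/3$ for the critically loaded $M/M/1$ queue with a large finite buffer (see \cite{DLN,DNW} for extensions). For renewal inputs, the value $(\sigma_A^2+\sigma_S^2)/3$ is suggested by Brownian approximations \cite{BW,Will} and was conjectured in \cite{Naza}. Lower bounds are studied in physics under the name of kinetic uncertainty relations \cite{Garr,DB}. For exponential distributions they give $\D\ge1/2=\D_*$, and they have recently been extended to semi-Markov and other non-Markovian jump processes \cite{Maci,ZL}. Such inequalities do not tell us which values of $\D$ can be reached by a rule that sees only the queue length. To our knowledge, this has not been studied for general distributions.

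We give two answers, both for stable queues with finite positive variances. Theorem \ref{thr:gamma} shows that no multi-level queue does better than $\D_*$ if and only if both distributions are gamma. Here the arrival speed of the empty system is a free parameter, as in \cite{AM}. Theorem \ref{thr:HT} computes the asymptotics of $\D$ under the heavy traffic conditions of \cite{AM,KMS1}. In that limit $\D_*$ is a lower bound for all distributions, and a discontinuity in the variance of the limiting diffusion makes $\D$ diverge.

The ``if'' part of Theorem \ref{thr:gamma} comes from the Cram\'er--Rao inequality for a dilation of time. This is the idea used in \cite{DB,ZL}, and we apply it to a busy cycle in the sequential form of Wolfowitz \cite{Wolf}. Our main work is the converse. It is related to the characterizations of the gamma distribution through the optimality of linear estimators of scale, due to Kagan and Rukhin \cite{KR} and Khatri and Rao \cite{KhR}. There, any homogeneous function of the sample may be used to improve the estimator, whereas a queue produces only a few such functions. We show that those produced by 2-level queues are enough. Theorem \ref{thr:HT} does not follow from the process limit of \cite{AM}, because time goes to infinity before the heavy traffic limit is taken. We prove it by a martingale approximation based on the Poisson equation, and need only second moments.

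The paper has six sections. Section \ref{sec:preliminaries} describes the model and the assumptions, and Section \ref{sec:main} states the results. The two theorems are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}. Section \ref{sec:concluding} discusses what remains open. Estimates for the busy cycle are proved in the appendix.

\section{Preliminaries and assumptions}
\label{sec:preliminaries}

We first define a single multi-level queue and express $\D$ through its busy cycle. We then introduce a sequence of such queues in heavy traffic. We write $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x^+=x\vee0$.

\subsection{Multi-level queue}

Let $K\ge1$, and let $0=\ell_0<\ell_1<\dots<\ell_{K-1}$ be integers, called levels. The level sets are
\[
 S_0=\{0\},\qquad S_i=(\ell_{i-1},\ell_i],\quad 1\le i<K,\qquad S_K=(\ell_{K-1},\infty).
\]
Customers $1,2,\ldots$ are served in their order of arrival, and customer $1$ arrives at an empty system at time $0$. Customer $j$ brings work $s_j$, and the nominal time between the arrivals of customers $j$ and $j+1$ is $a_j$. While the number of customers in the system is in $S_i$, the remaining nominal time to the next arrival decreases at speed $\lambda_i>0$, and work is processed at speed $\mu_i$. Here $\mu_0=0$, and $\mu_i>0$ for $i\ge1$. As in \cite{AM}, $\lambda_0$ is arbitrary. The model of \cite{KMS1} is the case $\lambda_0=\lambda_1$.

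Put $\rho_i=\lambda_i/\mu_i$ for $i\ge1$ and $\overline\rho=\max_{i\ge1}\rho_i$. We use the following conditions.
\begin{itemize}
\item[(2.a)] $\{a_j\}$ and $\{s_j\}$ are independent sequences of $i.i.d.$ copies of positive random variables $T_A$ and $T_S$, which have unit means and variances $\sigma_A^2,\sigma_S^2\in(0,\infty)$.
\item[(2.b)] $\rho_K<1$ and $\Pb[T_A>\overline\rho\,T_S]>0$.
\end{itemize}
We call the queue stable if (2.b) holds. Its second part ensures that the system can become empty, and is automatic if $T_A$ is unbounded. It is convenient to extend both sequences to all $j\in\mathbb{Z}$, although the variables with $j\le0$ have no effect on the queue. We write $(a,s)$ for a generic pair, and put
\[
 \sigma^2=\sigma_A^2+\sigma_S^2,\qquad \kappa_A=\sigma_A^{-2},\qquad\kappa_S=\sigma_S^{-2},\qquad\kappa=\kappa_A+\kappa_S=1/\D_*.
\]

We often measure time by the \emph{arrival clock}, which runs at speed $\lambda_i$ in $S_i$. On this clock the interarrival times are the $a_j$, and the service speed in $S_i$ is $1/\rho_i$ for $i\ge1$. Hence the evolution on this clock depends on the speeds only through $\rho_1,\ldots,\rho_K$.

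\subsection{Regenerative framework and index of dispersion}

Let $\F_j=\sigma(a_k,s_k;\,k\le j)$, and let $w_j$ be the work which customer $j$ finds on arrival. Then $w_j$ is $\F_{j-1}$-measurable. Define
\[
 M_j=\min\{k\ge1;\,w_{j+k}=0\},\qquad M=M_1 .
\]
The stopping time $M$ is the number of customers in the first busy cycle. The queue regenerates at the arrival time $C$ of customer $M+1$. If $\tau_i$ is the time spent in $S_i$ during $[0,C)$, then
\begin{equation}
\label{eq:UV}
 C=\sum_{i=0}^K\tau_i,\qquad U\equiv\sum_{j=1}^Ma_j=\sum_{i=0}^K\lambda_i\tau_i,\qquad V\equiv\sum_{j=1}^Ms_j=\sum_{i=0}^K\mu_i\tau_i .
\end{equation}
The next lemma is proved in the appendix.

\begin{lemma}
\label{lem:cycle}
Under (2.a) and (2.b), $M$ and $C$ have finite second moments.
\end{lemma}

For a sequence $\{\eta_j\}$ of random variables and a random variable $X$, define
\[
 \E_e[\eta_j]=\frac1{\E[M]}\E\Big[\sum_{j=1}^M\eta_j\Big],\qquad \|X\|^2=\frac{\E[X^2]}{\E[M]}.
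\]
Thus $\E_e$ is the expectation under the Palm distribution $\Pb_e$ of the arrivals, and $j$ under $\E_e$ denotes a typical customer. We will use three standard facts.

First, since $\{j\le M\}\in\F_{j-1}$, under $\Pb_e$ the pair $(a_j,s_j)$ keeps its distribution and is independent of $\F_{j-1}$-measurable quantities. Secondly, if $d_j$ are $\F_j$-martingale differences and $\E_e[d_j^2]<\infty$, then we have Wald's identities
\begin{equation}
\label{eq:Wald}
 \E\Big[\sum_{j=1}^Md_j\Big]=0,\qquad \Big\|\sum_{j=1}^Md_j\Big\|^2=\E_e[d_j^2].
\end{equation}
Thirdly, suppose that the event $B_j$ is determined by the cycle containing customer $j$ and the position of $j$ in it. Then the renewal reward theorem gives
\begin{equation}
\label{eq:Cesaro}
 \Pb_e[B_j]=\lim_{m\to\infty}\frac1m\sum_{j=1}^m\Pb[B_j]\le\sup_{j\ge1}\Pb[B_j].
\end{equation}
These facts require only $\E[M]<\infty$.

Let $N_d(t)$ be the number of departures in $[0,t]$, and let $\alpha=\E[M]/\E[C]$ be the departure rate. The following is Smith's formula for cumulative processes \cite{Smit}.

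\begin{lemma}
Under (2.a) and (2.b),
\begin{equation}
\label{eq:D}
 \D\equiv\lim_{t\to\infty}\frac{\Var[N_d(t)]}{\E[N_d(t)]}=\|\alpha C-M\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Add up $M-\alpha C$ over the cycles which start in $[0,t]$. By Wald's identities, the sum has mean $0$ and variance $\alpha t\|\alpha C-M\|^2+o(t)$. It differs from $N_d(t)-\alpha t$ by at most the largest value of $M+\alpha C$ over these cycles. For each $c>0$, the second moment of this maximum is at most $c^2+O(t)\,\E[(M+\alpha C)^2;\,M+\alpha C>c]$, so it is $o(t)$.
\end{proof}

The stationary version of the queue has the same limit, because the contribution of its initial cycle to $N_d(t)-\alpha t$ has second moment at most $\E[(M+\alpha C)^2(C\wedge t)]/\E[C]=o(t)$.

\subsection{Heavy traffic assumptions}
\label{sec:HT}

Consider a sequence of multi-level queues indexed by $n$, with common $K$, $T_A$ and $T_S$. Whenever we deal with such a sequence, the levels and speeds of the $n$-th queue carry the superscript $(n)$, and $\ell_i$ and $\lambda_i$ denote the limits below. We assume the following as $n\to\infty$.
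\begin{itemize}
\item[(2.c)] $n^{-1/2}\ell_i^{(n)}\to\ell_i$ for real numbers $0=\ell_0<\ell_1<\dots<\ell_{K-1}$.
\item[(2.d)] $\lambda_0^{(n)}\to\lambda_0\in(0,\infty)$, and for $1\le i\le K$ there are $\lambda_i>0$ and $\widehat\lambda_i,\widehat\mu_i\in\R$ such that
\[
 \lambda_i^{(n)}=\lambda_i+\widehat\lambda_in^{-1/2}+o(n^{-1/2}),\qquad \mu_i^{(n)}=\lambda_i+\widehat\mu_in^{-1/2}+o(n^{-1/2}).
\]
\item[(2.e)] $b_K<0$, where $b_i=\widehat\lambda_i-\widehat\mu_i$.
\end{itemize}
The next lemma is also proved in the appendix.

\begin{lemma}
\label{lem:UI}
Assume (2.a) and (2.c)--(2.e). There is an $n_0$ such that the $n$-th queue is stable for $n\ge n_0$, and the distributions of $M_j/n$ under $\Pb_e$, $n\ge n_0$, are uniformly integrable.
\end{lemma}

Define the intervals $S_i$ from the limits $\ell_i$ as before. We identify a vector $(f_1,\ldots,f_K)$ with the step function $f$ which equals $f_i$ on $S_i$, with $f(0)=f_1$. This defines $\lambda(x)$, $\widehat\lambda(x)$ and $b(x)$. Let $\beta(x)=2b(x)/(\sigma^2\lambda(x))$, and define probability densities on $\R_+=[0,\infty)$ by
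\[
 h_e(x)\propto\exp\Big(\int_0^x\beta(y)dy\Big),\qquad h(x)\propto\frac{h_e(x)}{\lambda(x)}.
\]
The diffusion of \cite{AM} has drift $b(x)$ and variance $\sigma^2\lambda(x)$ for $x>0$, and $h$ is the limit density obtained in \cite{KMS1}. As Lemma \ref{lem:expansion} will show, $h_e$ is the limit density of the scaled work seen by arrivals. For a bounded measurable function $f$, put
\begin{equation}
\label{eq:G}
 \av f=\int_0^\infty f(x)h_e(x)dx,\qquad \G f(x)=\frac2{\sigma^2h_e(x)}\int_x^\infty(f(y)-\av f)h_e(y)dy .
\end{equation}

\section{Main results}
\label{sec:main}

We say that the speeds of a multi-level queue are \emph{matched} if
\begin{equation}
\label{eq:matched}
 \frac{\lambda_i}{\sigma_A^2}+\frac{\mu_i}{\sigma_S^2}\quad\text{has the same value for all }i=0,1,\ldots,K .
\end{equation}
Matched speeds exist for any given levels and any given $\rho_1,\ldots,\rho_K$.

\begin{theorem}
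\label{thr:gamma}
Under (2.a), the following statements are equivalent.
\begin{itemize}
\item[(a)] Both $T_A$ and $T_S$ have gamma distributions.
\item[(b)] $\D\ge\D_*$ for every stable multi-level queue driven by $T_A$ and $T_S$.
\item[(c)] $\D\ge\D_*$ for every such queue with $K=2$ and $\ell_1=1$.
\end{itemize}
Whether or not (a) holds, a stable queue with matched speeds has $\D=\D_*$. If (a) holds, every other stable queue has $\D>\D_*$.
\end{theorem}

\begin{remark}
Two levels are needed in (c). If $K=1$, then $\alpha C=(1-\gamma)U+\gamma V$ for some $\gamma\in\R$ by \eqref{eq:UV}. Hence $\D=(1-\gamma)^2\sigma_A^2+\gamma^2\sigma_S^2\ge\D_*$ for all distributions.
\end{remark}

Outside the gamma family, the gain over $\D_*$ can be an arbitrarily large factor.

\begin{proposition}
\label{pro:small}
For any $\sigma_A^2,\sigma_S^2,\eta>0$, there are distributions satisfying (2.a) with these variances, and a stable 2-level queue driven by them, such that $\D<\eta$.
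\end{proposition}

\begin{remark}
\label{rem:uniform}
Let $K=2$, $\ell_1=1$, $\lambda_0=\lambda_1=\mu_1=\mu_2=1$ and $\lambda_2\downarrow0$. We show in Section \ref{sec:identify} that $\D$ tends to the squared coefficient of variation of $T_A\vee T_S$. If $T_A$ and $T_S$ are uniform on $(0,2)$, this is $1/8$, while $\D_*=1/6$.
\end{remark}

We next consider heavy traffic. Let $\D^{(n)}$ be the value of $\D$ for the $n$-th queue.

\begin{theorem}
\label{thr:HT}
Assume (2.a) and (2.c)--(2.e).
\begin{itemize}
\item[(i)] We have
\begin{equation}
\label{eq:HT1}
 \lim_{n\to\infty}\frac{\D^{(n)}}n=\frac4{\sigma^2}\int_0^\infty\frac1{h_e(x)}\Big(\int_x^\infty(h(y)-h_e(y))dy\Big)^2dx .
\end{equation}
This limit is finite, and it vanishes if and only if $\lambda_1=\dots=\lambda_K$.
\item[(ii)] If $\lambda_1=\dots=\lambda_K$, put $\gamma=1-\lambda_1/\lambda_0$ and $g=\gamma+\lambda_1^{-1}\G(\gamma b-\widehat\lambda)$. Then
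\begin{equation}
\label{eq:HT2}
 \lim_{n\to\infty}\D^{(n)}=\big\langle\sigma_A^2(1-g)^2+\sigma_S^2g^2\big\rangle=\D_*+\sigma^2\big\langle(g-\sigma_A^2/\sigma^2)^2\big\rangle .
\end{equation}
\end{itemize}
\end{theorem}

The function $g$ is continuous and $g(0)=\gamma$. Moreover, $\G f$ vanishes for a step function $f$ exactly when $f$ is constant. This gives the following corollary.

\begin{corollary}
\label{cor:HT}
Under the assumptions of Theorem \ref{thr:HT}, $\D^{(n)}$ has a limit in $[\D_*,\infty]$. The limit is $\D_*$ if and only if $\lambda_1=\dots=\lambda_K=\lambda_0\sigma_S^2/\sigma^2$ and $\widehat\lambda_i/\sigma_A^2+\widehat\mu_i/\sigma_S^2$ has the same value for $i=1,\ldots,K$.
\end{corollary}

\begin{remark}
Raising both speeds by the same factor in the upper levels lowers the mean $m$ of $h$, and leaves the mean $m_e$ of $h_e$ unchanged. By the Cauchy--Schwarz inequality, the limit in \eqref{eq:HT1} is at least $4(m_e-m)^2/\sigma^2$. So the cost of this kind of control in output variability is at least quadratic in the reduction of the mean.
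\end{remark}

\begin{remark}
Let $K=2$, $\lambda_0=\lambda_1=\lambda_2$, $\widehat\lambda_1=\widehat\mu_1=\widehat\mu_2=0$ and $\widehat\lambda_2<0$, and put $d=\int_0^{\ell_1}h(x)dx$. Then $g(x)=d\wedge\int_0^xh(y)dy$, and
\[
 \lim_{n\to\infty}\D^{(n)}=\int_0^1\big(\sigma_A^2(1-y\wedge d)^2+\sigma_S^2(y\wedge d)^2\big)dy .
\]
As $d\uparrow1$, this tends to the value $(\sigma_A^2+\sigma_S^2)/3$ proposed in \cite{Naza} for a finite buffer. The minimum is attained instead at $d=\sigma_A^2/\sigma^2$. When $\sigma_A=\sigma_S=1$, these two values are $2/3$ and $7/12$.
\end{remark}

\section{Proof of Theorem \ref{thr:gamma}}
\label{sec:proof1}

The proof has three steps. Section \ref{sec:basic1} treats matched speeds and shows that (a) implies (b). Section \ref{sec:two} derives an expansion for a 2-level queue whose upper level is lightly loaded. Section \ref{sec:identify} uses it to show that (c) implies (a), and also proves Proposition \ref{pro:small}. Clearly (b) implies (c).

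\subsection{Basic facts}
\label{sec:basic1}

Put $y_j=\kappa_A(a_j-1)+\kappa_S(s_j-1)$ and $Y=\sum_{j=1}^My_j$. By \eqref{eq:UV} and \eqref{eq:Wald},
\begin{equation}
\label{eq:Y}
 \sum_{i=0}^K(\kappa_A\lambda_i+\kappa_S\mu_i)\tau_i=\kappa M+Y,\qquad \E[Y]=0,\qquad\|Y\|^2=\kappa .
\end{equation}
If the speeds are matched, the sum on the left is a multiple of $C$. Hence $\alpha C-M=Y/\kappa$, and $\D=1/\kappa=\D_*$.

\begin{lemma}
\label{lem:CR}
Assume (2.a) and (2.b). Suppose that $\log T_A$ and $\log T_S$ have absolutely continuous densities $p_A$ and $p_S$, and that $\I\equiv\int(p_A')^2/p_A+\int(p_S')^2/p_S$ is finite. Let
\[
 \Psi_m=-\sum_{j=1}^m\Big(\frac{p_A'}{p_A}(\log a_j)+\frac{p_S'}{p_S}(\log s_j)\Big).
\]
Then $\D=\I^{-1}+\|\alpha C-M-\I^{-1}\Psi_M\|^2$.
\end{lemma}

\begin{proof}
Let $Q$ be a square integrable function of $(a_j,s_j)_{1\le j\le m}$ which is positively homogeneous of degree $k$. Regard $Q$ and $\Psi_m$ as functions of the vector $x\in\R^{2m}$ of logarithms, and let $p$ be the density of this vector. Write $\mathbf 1=(1,\ldots,1)$. The function $t\mapsto p(x-t\mathbf 1)$ is absolutely continuous, with derivative $(\Psi_mp)(x-t\mathbf 1)$. Since $Q\Psi_m$ is integrable, Fubini's theorem gives
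\[
 (e^{kt}-1)\E[Q]=\int Q(x)\big(p(x-t\mathbf 1)-p(x)\big)dx=\E[Q\Psi_m]\int_0^te^{kr}dr .
\]
Thus $\E[Q\Psi_m]=k\E[Q]$.

Multiplying all $a_j$ and $s_j$ by a common constant only dilates time. So $1(M=m)$ and $C1(M=m)$ are functions of the first $m$ pairs which are homogeneous of degrees $0$ and $1$. By \eqref{eq:Wald}, $\|\Psi_M\|^2=\I$. In view of Lemma \ref{lem:cycle} we may sum over $m$, and get $\E[M\Psi_M]=0$ and $\E[C\Psi_M]=\E[C]$. Hence $\E[(\alpha C-M)\Psi_M]=\E[M]$, and the lemma follows from \eqref{eq:D} by expanding the square.
\end{proof}

Assume (a). Then $p_A(x)\propto\exp(\kappa_A(x-e^x))$, and similarly for $p_S$. So $\Psi_M=Y$ and $\I=\kappa$, and Lemma \ref{lem:CR} gives (b). By \eqref{eq:Y}, the equality $\D=\D_*$ requires that
\[
 \sum_{i=0}^Kc_i\tau_i=0\quad a.s.,\qquad\text{where } c_i=\alpha\kappa-\kappa_A\lambda_i-\kappa_S\mu_i .
\]
On the event $\{a_1>\rho_1s_1\}$, the pair $(\tau_0,\tau_1)=((a_1-\rho_1s_1)/\lambda_0,\,s_1/\mu_1)$ has a density and the other $\tau_i$ vanish. Hence $c_0=c_1=0$. Now let $i\ge2$. With positive probability, the queue length reaches $\ell_{i-1}+1$ during the first service, and the system empties before the next arrival. Then $\tau_i>0$, and $\tau_k=0$ for $k>i$. By induction all $c_i$ vanish, so the speeds are matched.

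\subsection{Asymptotic expansion for a 2-level queue}
\label{sec:two}

Fix $\rho>0$ such that $q\equiv\Pb[a>\rho s]>0$. In this subsection,
\[
 K=2,\qquad\ell_1=1,\qquad\rho_1=\rho,\qquad\rho_2=\ve\le\rho\wedge\tfrac12,
\]
so (2.b) holds. Let $I=\lambda_0\tau_0$ be the idle time of a cycle on the arrival clock, and define
\[
 \overline\iota=\frac{\E[I]}{\E[M]},\qquad \Delta(\rho,\ve)=\frac{\E[(I-\overline\iota M)Y]}{\E[M]}-\overline\iota .
\]
The variables $M$, $I$ and $Y$ depend on the speeds only through $\rho$ and $\ve$.

\begin{lemma}
\label{lem:perturb}
If $\Delta(\rho,\ve)\ne0$, then $\D<\D_*$ for some speeds with $\rho_1=\rho$ and $\rho_2=\ve$.
\end{lemma}

\begin{proof}
Take the matched speeds for which the value in \eqref{eq:matched} is $\kappa$, so that $C=M+Y/\kappa$. Now change $1/\lambda_0$ to $1/\lambda_0+t$, where $|t|$ is small. Then $C=M+Y/\kappa+tI$, and
\[
 \D=\frac{\|Y/\kappa+t(I-\overline\iota M)\|^2}{(1+t\overline\iota)^2}=\D_*\big(1+2t\Delta(\rho,\ve)\big)+O(t^2).
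\]
Choose $t$ with the sign opposite to that of $\Delta(\rho,\ve)$.
\end{proof}

To compute $\Delta$, let $x_j$ be the waiting time of customer $j$ on the arrival clock. After starting service, this customer is served at speed $1/\rho$ for at most $(a_j-x_j)^+$ units of time, and at speed $1/\ve$ afterwards. Hence
\[
 x_{j+1}=\varphi_j(x_j),\qquad x_1=x_{M+1}=0,\qquad I=\sum_{j=1}^M\iota_j(x_j),
\]
where
\[
 \varphi_j(x)=(x-a_j)^++\ve\big(s_j-(a_j-x)^+/\rho\big)^+,\qquad \iota_j(x)=(a_j-\rho s_j-x)^+ .
\]
In particular, $x_j$ is $\F_{j-1}$-measurable. Put $u_j=(s_j-a_j/\rho)^+$, so that $\varphi_j(0)=\ve u_j$. We drop the index $j$ from $\varphi_j,\iota_j,u_j,y_j$ for the generic pair $(a,s)$.

On the three ranges $x<a-\rho s$, $a-\rho s<x<a$ and $x>a$, the continuous function $\varphi$ has slopes $0$, $\ve/\rho$ and $1$, and $\iota$ has slopes $-1$, $0$ and $0$. In particular, for $x\ge0$,
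\begin{align}
\label{eq:phi}
 &0\le\varphi(x)-\ve u\le x\big(\ve/\rho+1(a<x)\big),\\
\label{eq:iota}
 &\big|\iota(0)-\iota(x)-x1(a>\rho s)\big|\le x1(0<a-\rho s<x).
\end{align}
The errors will be controlled by
\[
 \omega(x)=\E\big[(1+|y|)\big(1(a<x)+1(0<a-\rho s<x)\big)\big].
\]
This function is bounded, does not depend on $\ve$, and tends to $0$ as $x\downarrow0$.

\begin{lemma}
\label{lem:Poisson}
There is a function $v$ on $\R_+$, depending on $\ve$ and Lipschitz continuous with constant $1$, such that
\begin{equation}
\label{eq:v}
 |v(x)-qx|\le x\big(\ve/\rho+\omega(x)\big),
\end{equation}
and $d_j\equiv\iota_j(x_j)-\overline\iota+v(x_j)-v(x_{j+1})$ are $\F_j$-martingale differences. Furthermore,
\begin{equation}
\label{eq:d}
 I-\overline\iota M=\sum_{j=1}^Md_j,\qquad |d_j-\iota_j(0)+\overline\iota|\le2(x_j\wedge a_j)+\ve s_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_0=0$ and
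\begin{equation}
\label{eq:vm}
 v_{m+1}(x)=\E[\iota(0)-\iota(x)]+\E[v_m(\varphi(x))-v_m(\varphi(0))].
\end{equation}
The functions $\varphi$ and $-\iota$ are nondecreasing, and their sum has slope at most $1$. By induction, for $x\le x'$ the increment $v_m(x')-v_m(x)$ lies in $[0,x'-x]$ and is nondecreasing in $m$. Since $v_m(0)=0$, the $v_m$ converge to a function $v$ with Lipschitz constant $1$. By dominated convergence, \eqref{eq:vm} holds with $v$ on both sides. This equation, \eqref{eq:phi} and \eqref{eq:iota} give \eqref{eq:v}.

The same equation says that $\E[\iota(x)+v(x)-v(\varphi(x))]$ is a constant $c$ independent of $x$. So the $d_j$ are martingale differences if $\overline\iota$ is replaced by $c$. With this replacement \eqref{eq:d} also holds, because $x_1=x_{M+1}$, $|\iota(x)-\iota(0)|\le x\wedge a$ and $|\varphi(x)-x|\le x\wedge a+\ve s$. Then \eqref{eq:Wald} applies, and gives $\E[I]=c\E[M]$. Hence $c=\overline\iota$.
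\end{proof}

\begin{lemma}
\label{lem:Delta}
Let $J_0(\rho)=\E[y1(a>\rho s)]$ and $J_1(\rho)=\E[(y-1)(a-\rho s)^+]$. As $\ve\downarrow0$,
\[
 \Delta(\rho,\ve)=(1-\ve q/\rho)J_1(\rho)-\ve\E[u]J_0(\rho)+o(\ve).
\]
\end{lemma}

\begin{proof}
Since $\ve\le1/2$, we have $x_{j+1}/\ve\le(x_j/\ve-2a_j)^++s_j$, and therefore
\[
 \frac{x_{j+1}}\ve\le s_j+\sup_{m\ge0}\sum_{k=j-m+1}^j(s_{k-1}-2a_k).
\]
The distribution of the right side depends on neither $j$ nor $\ve$. It has a finite mean by Kingman's bound, which is recalled in the appendix. By \eqref{eq:Cesaro}, the distributions of $x_j/\ve$ under $\Pb_e$ are uniformly integrable. Hence
\[
 \E_e[x_j]=O(\ve),\qquad\E_e[x_j\omega(x_j)]=o(\ve).
\]
Since $x_j$ is independent of $(a_j,s_j)$, it follows from \eqref{eq:phi} that
\begin{equation}
\label{eq:xu}
 \E_e\big[(1+|y_j|)\,|x_{j+1}-\ve u_j|\big]=o(\ve).
\end{equation}
In particular, $\E_e[x_j]=\E_e[x_{j+1}]=\ve\E[u]+o(\ve)$.

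By \eqref{eq:d} and the polarized form of \eqref{eq:Wald}, $\Delta(\rho,\ve)=\E_e[d_jy_j]-\overline\iota$. Here $\overline\iota=\E_e[\iota_j(x_j)]$ and $\E_e[(v(x_j)-\overline\iota)y_j]=0$. Thus
\[
 \Delta(\rho,\ve)=\E_e[(y_j-1)\iota_j(x_j)]-\E_e[y_jv(x_{j+1})].
\]
By \eqref{eq:iota}, the first expectation is $J_1(\rho)-\ve\E[u](J_0(\rho)-q)+o(\ve)$. By \eqref{eq:xu}, the second is $\E[y\,v(\ve u)]+o(\ve)$. This equals $\ve q\E[yu]+o(\ve)$ by \eqref{eq:v} and dominated convergence, since $\E[|y|u]<\infty$. Therefore
\[
 \Delta(\rho,\ve)=J_1(\rho)-\ve\E[u]J_0(\rho)-\ve q\E[(y-1)u]+o(\ve).
\]
Finally, $\rho u=(a-\rho s)^+-(a-\rho s)$ and $\E[(y-1)a]=\E[(y-1)s]=0$. So $\E[(y-1)u]=J_1(\rho)/\rho$.
\end{proof}

\subsection{Identifying the distributions}
\label{sec:identify}

The next lemma is a regression characterization of the type studied in \cite{KR,KhR}. We include a proof, because we have only two moments and the two distributions may differ.

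\begin{lemma}
\label{lem:regression}
Under (2.a), if $\E[y\,|\,a/s]=0$ and $\E[s(y-1)\,|\,a/s]=0$, then $a$ and $s$ have gamma distributions.
\end{lemma}

\begin{proof}
Let $X=\kappa_Aa$ and $Z=\kappa_Ss$, so that $y=X+Z-\kappa$. Put $l(z)=\E[X^z]$ and $m(z)=\E[Z^z]$. These functions are continuous on the strip $0\le\operatorname{Re}z\le2$ and analytic inside it. For purely imaginary $z$, multiply the two conditions by $(Z/X)^z$ and take expectations. This gives
\begin{align*}
 l(1-z)m(z)+l(-z)\big(m(z+1)-\kappa m(z)\big)&=0,\\
 l(1-z)m(z+1)+l(-z)\big(m(z+2)-(\kappa+1)m(z+1)\big)&=0 .
\end{align*}
Eliminating $l(1-z)$, we obtain
\[
 l(-z)\big(m(z+2)m(z)-m(z+1)^2-m(z+1)m(z)\big)=0 .
\]
By the reflection principle, $l$ cannot vanish on an interval of the imaginary axis. So the second factor, being continuous, vanishes on the whole axis. If $Z'$ is an independent copy of $Z$, this reads $\E[(Z^2-ZZ'-Z)(ZZ')^z]=0$. By the uniqueness theorem for Fourier transforms,
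\begin{equation}
\label{eq:ZZ}
 \E[Z^2\,|\,ZZ']=ZZ'+\E[Z\,|\,ZZ'].
\end{equation}

Since $2Z\le Z^2+1$, it follows that $\E[Z^2\,|\,ZZ']\le2ZZ'+1$. Multiplying by $(ZZ')^k$ gives $m(k+2)m(k)\le2m(k+1)^2+m(k)^2$ for $k=0,1,\ldots$. So all moments of $Z$ are finite, by induction. Multiplying \eqref{eq:ZZ} by $(ZZ')^k$ now gives
\[
 \frac{m(k+2)}{m(k+1)}=\frac{m(k+1)}{m(k)}+1 .
\]
Thus $m(k)=\kappa_S(\kappa_S+1)\cdots(\kappa_S+k-1)$. These are the moments of a gamma distribution, and they determine it.

Multiplying the second condition of the lemma by $a/s$ gives $\E[a(y-1)\,|\,a/s]=0$. So the same argument applies to $X$.
\end{proof}

\begin{proof}[Proof that (c) implies (a)]
Assume (c). By Lemmas \ref{lem:perturb} and \ref{lem:Delta},
\[
 J_1(\rho)=0,\qquad \E[(s-a/\rho)^+]\,J_0(\rho)=0
\]
whenever $\Pb[a>\rho s]>0$. If $\Pb[a>\rho s]=0$, then $J_0(\rho)=J_1(\rho)=0$ trivially. If $\E[(s-a/\rho)^+]=0$ and $\rho$ is not an atom of $a/s$, then $a>\rho s$ a.s., so $J_0(\rho)=\E[y]=0$. Since $J_0$ is right-continuous, both $J_0$ and $J_1$ vanish for all $\rho>0$.

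The right derivative of $J_1$ is $-\E[s(y-1)1(a/s>\rho)]$, so this also vanishes for all $\rho>0$. Hence both conditions of Lemma \ref{lem:regression} hold. This completes the proof of Theorem \ref{thr:gamma}.
\end{proof}

\begin{remark}
The term of order $\ve$ in Lemma \ref{lem:Delta} is needed. If $T_A$ and $T_S$ both take the values $2$ and $1/2$ with probabilities $1/3$ and $2/3$, then $J_1$ vanishes identically, while $J_0(2)=2/9$.
\end{remark}

\begin{proof}[Proof of Proposition \ref{pro:small} and Remark \ref{rem:uniform}]
Take $\rho=1$ in Section \ref{sec:two}. This is allowed because $a-s$ has mean zero and positive variance. As $\ve\downarrow0$, $x_j\to0$ in probability under $\Pb_e$. Hence $\overline\iota\to\E[(a-s)^+]$ and, by \eqref{eq:d},
\[
 \E_e\big[\big(d_j-(a_j-s_j)^++\E[(a-s)^+]\big)^2\big]\to0 .
\]
For the speeds $\lambda_1=\lambda_2=\mu_1=1$ and $\lambda_0=\mu_2=1/\ve$, we have $C=U-(1-\ve)I$. Therefore
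\[
 \D=\frac{\E_e[(a_j-1-(1-\ve)d_j)^2]}{(1-(1-\ve)\overline\iota)^2}\to\frac{\Var[a\wedge s]}{(\E[a\wedge s])^2}.
\]
For the speeds of Remark \ref{rem:uniform} we have $C=V+I$, and the same computation gives $a\vee s$ in place of $a\wedge s$.

Now let $0<r<1$. Let $T_A$ equal $1+\sigma_A^2/r$ with probability $r^2/(\sigma_A^2+r^2)$ and $1-r$ otherwise, and define $T_S$ similarly. They have the required means and variances. As $r\downarrow0$, $a\wedge s$ equals $1-r$ outside an event of probability $O(r^4)$, on which it is $O(1/r)$. So the last limit is $O(r^2)$. Choose $r$ small, and then $\ve$ small.
\end{proof}

\section{Proof of Theorem \ref{thr:HT}}
\label{sec:proof2}

We first show that the work found by a typical customer determines the level set with high probability. We then approximate the centered occupation times of a cycle by martingales, and finally apply this to $C$.

Throughout this section, $n$ is large, and we omit it from the random variables of the $n$-th queue. We write $\hw_j=n^{-1/2}w_j$, and $c$ denotes constants independent of $n$.

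\subsection{Basic facts}

For a vector $f=(f_1,\ldots,f_K)$, let $a_j[f]=\sum_{i=1}^Kf_ia_{j,i}$, where $a_{j,i}$ is the part of the nominal interarrival time $a_j$ which is spent in the $i$-th level set. Then $a_j[f]$ is $\F_j$-measurable, $|a_j[f]|\le a_j\max_i|f_i|$, and
\[
 U[f]\equiv\sum_{j=1}^Ma_j[f]=\sum_{i=1}^Kf_i\lambda_i^{(n)}\tau_i .
\]
Put $\theta_i^{(n)}=n^{1/2}(1-1/\rho_i^{(n)})$. By (2.d), $\theta^{(n)}\to b/\lambda=\sigma^2\beta/2$. The work satisfies
\[
 w_{j+1}=(w_j+\xi_j)^+,\qquad\xi_j=s_j-a_j+n^{-1/2}a_j[\theta^{(n)}],
\]
because $w_j+\xi_j$ equals $w_{j+1}$ minus the idle part of $a_j$.

Let $\chi$ be a bounded Lipschitz function on $\R$ which vanishes on $(-\infty,0]$, and define
\begin{equation}
\label{eq:r}
 r_j=\chi(\hw_j)a_j[\theta^{(n)}]+n^{1/2}\int_0^{\xi_j}\big(\chi(\hw_j+n^{-1/2}t)-\chi(\hw_j)\big)dt .
\end{equation}
Since $|\xi_j|\le c(a_j+s_j)$, we have
\begin{equation}
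\label{eq:rbound}
 |r_j|\le ca_j+c(a_j+s_j)\big((a_j+s_j)\wedge n^{1/2}\big).
\end{equation}
The integral of $\chi(n^{-1/2}t)$ from $w_j$ to $w_{j+1}$ equals $\chi(\hw_j)(s_j-a_j)+n^{-1/2}r_j$. Since $w_1=w_{M+1}=0$, summing over a cycle gives
\begin{equation}
\label{eq:telescope}
 \sum_{j=1}^M\chi(\hw_j)(s_j-a_j)=-n^{-1/2}\sum_{j=1}^Mr_j,\qquad\text{and hence}\qquad\E_e[r_j]=0 .
\end{equation}

\begin{lemma}
\label{lem:level}
\begin{itemize}
\item[(i)] For $x\ge0$ and $\eta>0$, $\limsup_{n\to\infty}\Pb_e[x\le\hw_j\le x+\eta]\le c\eta$, where $c$ does not depend on $x$ or $\eta$.
\item[(ii)] If $f^{(n)}\to f$ in $\R^K$, then $\E_e\big[|a_j[f^{(n)}]-f(\hw_j)a_j|\big]\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $\chi(t)=(t-x)^+\wedge2\eta$. The first term of \eqref{eq:r} is at least $-c\eta a_j$. Since $\chi$ is nondecreasing and $\xi_j\ge s_j-a_j-cn^{-1/2}a_j$, the second term is at least
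\[
 \tfrac12\big((s_j-a_j-cn^{-1/2}a_j)^+\wedge\eta n^{1/2}\big)^2\,1(x\le\hw_j\le x+\eta).
\]
The square and the indicator are independent under $\Pb_e$, and the mean of the square tends to $\E[((s-a)^+)^2]>0$. So (i) follows from $\E_e[r_j]=0$.

(ii) Between the arrivals of customers $j$ and $j+1$, the work stays in $[w_j-2a_j,\,w_j+s_j]$. During this period, more than $k$ customers are present exactly when the work exceeds $\Sigma_{j,k}\equiv s_j+\dots+s_{j-k+1}$, where $\Sigma_{j,0}=0$. Consider the event
\[
 2a_j+s_j<\eta n^{1/2},\qquad\big|\Sigma_{j,\ell_i^{(n)}}-\ell_in^{1/2}\big|<\eta n^{1/2}\quad\text{for }0\le i<K .
\]
Its probability under $\Pb$ does not depend on $j$, and tends to $1$ by (2.c) and the law of large numbers. Suppose that it occurs, and that $|\hw_j-\ell_i|>2\eta$ for $0\le i<K$. Then the queue stays during the whole period in the level set whose index $i$ satisfies $\hw_j\in S_i$.

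By \eqref{eq:Cesaro} and (i), letting $n\to\infty$ and then $\eta\downarrow0$, we get $\Pb_e\big[a_j[f^{(n)}]\ne f^{(n)}(\hw_j)a_j\big]\to0$. This proves (ii), because the variable in (ii) is at most $ca_j$, whose distribution does not depend on $n$.
\end{proof}

\subsection{Asymptotic expansions}

Let $\mathcal C$ be the set of functions on $\R_+$ which are uniformly continuous on each $S_i$ and constant for large $x$. For $f\in\mathcal C$, let $\chi=\G f$, extended by $0$ to the negative half line. By \eqref{eq:G}, $\chi(0)=0$. Since $h_e$ is exponential on $S_K$, $\chi$ is constant for large $x$. Moreover, $\chi$ is continuous, and
\begin{equation}
\label{eq:ODE}
 \tfrac12\sigma^2(\chi'+\beta\chi)=\av f-f
\end{equation}
on $\R_+$ away from the points $\ell_i$. At those points we define $\chi'$ by \eqref{eq:ODE}. Thus $\chi$ is bounded and Lipschitz, and $\chi,\chi'\in\mathcal C$.

\begin{lemma}
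\label{lem:expansion}
\begin{itemize}
\item[(i)] $\E_e[f(\hw_j)]\to\av f$ for $f\in\mathcal C$.
\item[(ii)] Let $f^{(n)}\to f$ in $\R^K$, and put $\overline f_n=\E\big[U[f^{(n)}]\big]/\E[M]$. Then $\overline f_n\to\av f$ and
\begin{equation}
\label{eq:martingale}
 \Big\|n^{-1/2}\big(U[f^{(n)}]-\overline f_nM\big)-\sum_{j=1}^M\G f(\hw_j)(s_j-a_j)\Big\|\to0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use $\chi=\G f$ in \eqref{eq:r}. By Lemma \ref{lem:level}(i), the probability that $\hw_j$ is close to one of the points $\ell_i$ is small. Away from these points $\chi'$ is uniformly continuous. Together with Lemma \ref{lem:level}(ii) for $\theta^{(n)}$, this shows that
\[
 r_j-\tfrac12\sigma^2\beta(\hw_j)\chi(\hw_j)a_j-\tfrac12\chi'(\hw_j)(s_j-a_j)^2\to0
\]
in probability under $\Pb_e$. By \eqref{eq:rbound}, the left side is dominated by $c(a_j+(a_j+s_j)^2)$, so the convergence also holds in mean. Take conditional expectations and use \eqref{eq:ODE}. We get
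\begin{equation}
\label{eq:rmean}
 \big|\E[r_j\,|\,\F_{j-1}]\big|\le c,\qquad\E_e\big[\,\big|\E[r_j\,|\,\F_{j-1}]+f(\hw_j)-\av f\big|\,\big]\to0 .
\end{equation}
Since $\E_e[r_j]=0$, (i) follows.

(ii) We have $\overline f_n=\E_e\big[a_j[f^{(n)}]\big]\to\av f$ by (i) and Lemma \ref{lem:level}(ii). By \eqref{eq:telescope}, the variable inside the norm in \eqref{eq:martingale} equals $n^{-1/2}\sum_{j=1}^M\zeta_j$, where
\[
 \zeta_j=r_j+a_j[f^{(n)}]-\overline f_n .
\]
Let $\overline\zeta_j=\E[\zeta_j\,|\,\F_{j-1}]$. By \eqref{eq:rmean} and Lemma \ref{lem:level}(ii), $|\overline\zeta_j|\le c$ and $\E_e[|\overline\zeta_j|]\to0$.

For the martingale part, \eqref{eq:Wald}, \eqref{eq:rbound} and dominated convergence give
\[
 \frac1n\Big\|\sum_{j=1}^M(\zeta_j-\overline\zeta_j)\Big\|^2\le\frac{\E_e[\zeta_j^2]}n\le\frac cn+c\,\E\Big[(a+s)^2\Big(\frac{(a+s)^2}n\wedge1\Big)\Big]\to0 .
\]
For the remaining part, note that $M_j=M-j+1$ for $j\le M$. Hence
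\[
 \frac1n\Big\|\sum_{j=1}^M\overline\zeta_j\Big\|^2\le\frac2n\,\E_e\Big[|\overline\zeta_j|\sum_{k=j}^M|\overline\zeta_k|\Big]\le c\,\E_e\Big[|\overline\zeta_j|\frac{M_j}n\Big].
\]
This tends to $0$, because $\overline\zeta_j$ is bounded and vanishes in probability, and $M_j/n$ is uniformly integrable by Lemma \ref{lem:UI}.
\end{proof}

\subsection{Computing the limits}

By \eqref{eq:UV}, the idle time satisfies
\begin{equation}
\label{eq:idle}
 \lambda_0^{(n)}\tau_0=U-V-n^{-1/2}U[\theta^{(n)}].
\end{equation}

\noindent{\bf Part (i).} By \eqref{eq:idle},
\[
 C=\frac{U-V}{\lambda_0^{(n)}}+U[f^{(n)}],\qquad f_i^{(n)}=\frac1{\lambda_i^{(n)}}-\frac{\theta_i^{(n)}}{n^{1/2}\lambda_0^{(n)}}\to\frac1{\lambda_i}.
\]
We have $\E[U-V]=0$ and $\|U-V\|=\sigma$. So $\E[C]/\E[M]=\overline f_n$, and $\D^{(n)}=\|C-\overline f_nM\|^2/(\overline f_n)^2$. Apply Lemma \ref{lem:expansion}(ii), then \eqref{eq:Wald}, and then Lemma \ref{lem:expansion}(i) to the function $(\G(1/\lambda))^2\in\mathcal C$. This gives
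\[
 \frac{\D^{(n)}}n\to\frac{\sigma^2\av{(\G(1/\lambda))^2}}{\av{1/\lambda}^2}<\infty .
\]
Since $h=h_e/(\lambda\av{1/\lambda})$, this is \eqref{eq:HT1}. The limit vanishes exactly when $h=h_e$, that is, when $\lambda(x)$ is constant.

\medskip
\noindent{\bf Part (ii).} Put $\gamma_n=1-\lambda_1/\lambda_0^{(n)}$. By \eqref{eq:UV} and \eqref{eq:idle},
\[
 \lambda_1C=(1-\gamma_n)U+\gamma_nV+n^{-1/2}U[f^{(n)}],
\]
where now
\[
 f_i^{(n)}=n^{1/2}\Big(\frac{\lambda_1}{\lambda_i^{(n)}}-1\Big)+\gamma_n\theta_i^{(n)}\to\frac{\gamma b_i-\widehat\lambda_i}{\lambda_1}.
\]
Hence $m_n\equiv\lambda_1\E[C]/\E[M]=1+n^{-1/2}\overline f_n\to1$, and $\D^{(n)}=\|\lambda_1C-m_nM\|^2/m_n^2$. By Lemma \ref{lem:expansion}(ii) and $\gamma_n\to\gamma$,
\[
 \Big\|\lambda_1C-m_nM-\sum_{j=1}^M\big((1-g(\hw_j))(a_j-1)+g(\hw_j)(s_j-1)\big)\Big\|\to0 .
\]
Now \eqref{eq:Wald} and Lemma \ref{lem:expansion}(i) give the first equality in \eqref{eq:HT2}. The second follows by completing the square. This proves Theorem \ref{thr:HT}.

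\section{Concluding remarks}
\label{sec:concluding}

Theorem \ref{thr:gamma} determines the minimum of $\D$ when both distributions are gamma. For other distributions we have shown that the infimum is less than $\D_*$, and that it is at least $1/\I$ under the assumptions of Lemma \ref{lem:CR}. We have not determined its value. The queues of Section \ref{sec:two} gain by comparing a single interarrival time with a single service time. Corollary \ref{cor:HT} shows that no gain remains in the limit when finitely many levels are placed on the diffusion scale.

Under the convention $\lambda_0=\lambda_1$ of \cite{KMS1}, matched speeds do not exist. So $\D>\D_*$ for gamma distributions, and the heavy traffic limit exceeds $\D_*$ for all distributions. Remark \ref{rem:uniform} shows that the bound can still fail under this convention. However, our proof that it fails for every pair outside the gamma family uses the freedom to choose $\lambda_0$.

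\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proofs of Lemmas \ref{lem:cycle} and \ref{lem:UI}}

We use three classical results on a random walk whose increment $\xi$ has mean $-\delta<0$ and a finite variance. Let $W$ be its all-time maximum.
\begin{itemize}
\item Kingman's bound \cite{King} gives $\E[W]\le\E[\xi^2]/(2\delta)$.
\item By Wald's identity and Lorden's inequality \cite{Lord}, the mean time for the walk to reach $(-\infty,-x]$ is at most $x/\delta+\E[\xi^2]/\delta^2$ for $x\ge0$.
\item Suppose that, along a sequence of such walks, $\xi$ converges in $L^2$ to a variable with mean $0$ and variance $\sigma^2>0$. Then $\delta W$ converges in distribution to the exponential distribution with mean $\sigma^2/2$ \cite[Section X.7]{Asmu}. By Kingman's bound and Fatou's lemma the means also converge, so $\delta W$ is uniformly integrable.
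\end{itemize}

We first bound $M_j$ by a variable whose distribution does not depend on $j$. Assume that $\rho_K<1$, and let $\ell=\ell_{K-1}$. The pairs $(a_k,s_{k-\ell})$, $k\in\mathbb Z$, are $i.i.d.$ Let $W_k$ be the stationary solution of
\[
 W_{k+1}=(W_k+s_{k-\ell}-a_k/\rho_K)^+ .
\]
It is distributed as $W$ for $\xi=s-a/\rho_K$ and $\delta=1/\rho_K-1$. Between the arrivals of customers $k$ and $k+1$, the queue length is in $S_K$ as long as the work exceeds $s_k+\dots+s_{k-\ell+1}$. The work then decreases at speed $1/\rho_K$ on the arrival clock. By induction,
\begin{equation}
\label{eq:domination}
 w_k\le W_k+s_{k-1}+\dots+s_{k-\ell},\qquad k\ge1 .
\end{equation}

For an integer $m\ge1$, let
\[
 B_k=\Big\{\sum_{i=k-\ell}^{k+m-1}s_i\le\frac1{\overline\rho}\sum_{i=k}^{k+m-1}a_i\Big\},\qquad p=\Pb[B_k],
\]
and suppose that $p>0$. If $w_{k+1},\ldots,w_{k+m}$ are all positive, then $w_{k+m}\le w_k+\sum_{i=k}^{k+m-1}(s_i-a_i/\overline\rho)$. So, by \eqref{eq:domination}, one of them vanishes on $\{W_k=0\}\cap B_k$.

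Fix $j\ge1$, and let $H_0=\min\{k\ge0;\,W_{j+k}=0\}$. From $j+H_0$ on, divide the indices into rounds. A round which starts at $k$ ends at the first $k'\ge k+m+\ell$ with $W_{k'}=0$, where the next round starts. It is called successful if $B_k$ occurs. Since $B_k$ depends only on the pairs $(a_i,s_{i-\ell})$ with $k\le i<k+m+\ell$, the rounds are $i.i.d.$ Let $H_1,H_2,\ldots$ be their lengths, and let $R$ be the number of the first successful round. Then
\[
 M_j\le\Gamma\equiv H_0+H_1+\dots+H_R,
\]
and the distribution of $\Gamma$ does not depend on $j$.

The Lindley recursion started from $0$ stays below its stationary version. So $H_1$ is stochastically smaller than $m+\ell+H_0$. The first two results above give $\E[H_0]\le2\E[\xi^2]/\delta^2$. Since $H_i$ is independent of $\{R\ge i\}$, we also have
\begin{equation}
\label{eq:geometric}
 \E\Big[\sum_{i>k}H_i1(R\ge i)\Big]\le\frac{(1-p)^k}p\big(m+\ell+\E[H_0]\big),\qquad k\ge0 .
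\end{equation}
In particular, $\E[M]\le\E[\Gamma]<\infty$. By \eqref{eq:Cesaro}, $M_j$ under $\Pb_e$ is stochastically smaller than $\Gamma$.

\begin{proof}[Proof of Lemma \ref{lem:cycle}]
By (2.b), there are $c<c'$ such that $\Pb[s\le c]>0$ and $\Pb[a/\overline\rho\ge c']>0$. Choose $m$ with $(m+\ell)c\le mc'$. Then $p>0$, and
\[
 \tfrac12\E[M(M+1)]=\E[M]\,\E_e[M_j]\le\E[M]\,\E[\Gamma]<\infty .
\]
By \eqref{eq:Wald}, $U-M$ is square integrable. Hence so is $C\le U/\min_i\lambda_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:UI}]
For the $n$-th queue, $\ell=O(n^{1/2})$, $\overline\rho=1+O(n^{-1/2})$ and $n^{1/2}\delta\to-b_K/\lambda_K>0$. Since $\Pb[a>s]>0$, (2.b) holds for large $n$. Take $m=n$. By the central limit theorem, $p$ is bounded away from $0$ for large $n$.

We have $\E[H_0]\le cn$, so $\Pb[H_0>kn]\le c/k$ for integers $k\ge1$. The Markov property of $\{W_i\}$ at the index $j+kn$ and the bound on the passage time give
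\[
 \E\big[(H_0/n-k)^+\big]\le c\,\E\big[(1+\delta W_{j+kn})1(H_0>kn)\big].
\]
Here $W_{j+kn}$ is distributed as $W$, and $\delta W$ is uniformly integrable. So the right side tends to $0$ as $k\to\infty$, uniformly in large $n$. Thus $H_0/n$ is uniformly integrable, and so is each $H_i/n$. By \eqref{eq:geometric}, $\Gamma/n$ is uniformly integrable, which proves the lemma.
\end{proof}

\end{document}
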